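\documentclass[graybox]{svmult}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title*{How many eigenvectors can an optimized coarse space replace?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{We study a two-level method with Galerkin coarse correction and damped Jacobi smoothing ($0<\omega<1$) for the central-difference discretization of $-\Delta+c(\partial_x+\partial_y)$ on the unit square with Dirichlet conditions. Let $m_*$ be the least dimension of a coarse space whose asymptotic convergence factor is as good as that of the span of the $K$ slowest modes. We determine the growth exponent of $m_*$ for $K=\lfloor c^a\rfloor$, when first the mesh size tends to zero and then $c\to\infty$. It is $0$ for $a\le 4/3$, it is $3a/2-2$ for $4/3\le a<2$, and it is $a$ for $a\ge2$. In this limit, $c^{o(1)}$ coarse vectors do the work of $c^{4/3}$ eigenvectors, whereas spectral coarse spaces of dimension at least $c^2$ have optimal size up to a constant factor.}

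\section{Introduction}\label{sec:intro}

This work measures how far spectral coarse spaces are from being optimal for an advection--diffusion problem. Let $A\bu=\bff$, $A\in\mathbb{R}^{n\times n}$, be the central-difference discretization, with mesh size $h$, of
\begin{equation}\label{eq:pde}
-\Delta u+c\,(\partial_xu+\partial_yu)=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Given $\omega\in(0,1)$, $\tau:=\omega h^2/4$ and $P\in\mathbb{R}^{n\times m}$ of rank $m\ge1$, we iterate
\begin{align*}
\bu^{k+1/2}&=\bu^k+\tau(\bff-A\bu^k), &&\text{(damped Jacobi)}\\
\bu^{k+1}&=\bu^{k+1/2}+P(P^\top AP)^{-1}P^\top(\bff-A\bu^{k+1/2}). &&\text{(Galerkin correction)}
\end{align*}
The iteration matrix is
\[
T=[I-P(P^\top AP)^{-1}P^\top A]\,G,\qquad G=I-\tau A .
\]
Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $G$, ordered by decreasing modulus. The \textit{spectral coarse space} of dimension $K$ is spanned by the first $K$ eigenvectors, and it gives $\rho(T)=|\lambda_{K+1}|$.

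Ciaramella and Vanzan \cite{CV} showed that this choice need not minimize $\rho(T)$. For $m=1$ they proved that, under suitable hypotheses, it pays to perturb the first eigenvector by the second when the two are not orthogonal. For larger $m$ they optimized $P$ numerically. For \eqref{eq:pde} with $c=10$ and $\omega=1/2$, ten optimized vectors reached $\rho(T)=0.74$, and fifteen eigenvectors reached $0.73$. This suggests the question: {\bf how few coarse vectors can do the work of $K$ eigenvectors, and how does their number depend on the advection?} We therefore study
\[
m_*(K):=\min\{m\ge1:\ \rho(T)\le|\lambda_{K+1}|\text{ for some $P$ of rank }m\}\le K .
\]

For symmetric positive definite problems, spectral coarse spaces minimize the energy norm of $T$ \cite{XZ,BCKFH}. Garc\'ia Ramos and Nabben \cite[Corollary 2.4]{GN} proved that they also minimize $\rho(T)$ for a symmetric and sufficiently damped smoother. Hence, for $c=0$ and $\omega\le1/2$, one has $m_*(K)=K$ unless $\lambda_K=\lambda_{K+1}$. For nonsymmetric problems, optimal transfer operators are constructed in \cite{KSW,NR}. These minimize a norm of $T$ and do not require the restriction to be $P^\top$, so they do not determine $m_*$. We know of no earlier estimate of the growth of $m_*$ for $c>0$.

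Our answer is the following. If $K=\lfloor c^a\rfloor$, and first $h\to0$ and then $c\to\infty$, then
\begin{equation}\label{eq:phases}
m_*(K)=\begin{cases}
c^{\Theta(1/\log\log c)}, & 0<a\le4/3,\\
c^{3a/2-2+o(1)}, & 4/3\le a<2,\\
\Theta(K), & a\ge2 .
\end{cases}
\end{equation}
The saving comes from the exponential ill-conditioning of the eigenvectors of \eqref{eq:pde}, a phenomenon studied in \cite{RT}. In Section \ref{sec:det} we state the precise result and prove the lower bounds, one of them in the spirit of the Poisson-integral limitations of feedback control \cite{FL}. In Section \ref{sec:constr} we construct the coarse spaces. This is a pole assignment problem (cf.\ \cite{W}), made nonlinear by the Galerkin constraint.

\section{A determinant approach}\label{sec:det}

Throughout, $c$ exceeds an absolute constant, $C$ denotes positive absolute constants that may change from line to line, and $h$ is small in terms of $c$, $K$ and $\omega$.

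With $\beta=ch/2$, the eigenpairs of $A$ are, for $1\le k,l<1/h$,
\[
\mu_{kl}=\tfrac{2}{h^2}\big[2-\sqrt{1-\beta^2}\,(\cos k\pi h+\cos l\pi h)\big],\quad
(\mathbf v_{kl})_{ij}=\big(\tfrac{1+\beta}{1-\beta}\big)^{\frac{i+j}{2}}\sin(k\pi ih)\sin(l\pi jh).
\]
Thus $A$ has an eigenvector matrix with condition number at most $2e^c$. The symmetric part $A_0$ of $A$ is the discrete Laplacian, whose eigenvalues are at least $4(k^2+l^2)$. The $\mu_{kl}$ increase with $k$ and $l$, lie in $(c^2/2,8/h^2)$, and tend to $\mu(k^2+l^2)$ as $h\to0$, where
\[
\mu(z):=c^2/2+\pi^2z .
\]
We write them in increasing order as $\mu(z_1)\le\mu(z_2)\le\cdots$. Counting lattice points gives
\begin{equation}\label{eq:weyl}
j+1<\lim_{h\to0}z_{j+1}\le8j\qquad(j\ge1).
\end{equation}
All eigenvalues of $G$ exceed $1-2\omega>-1$. Hence $|\lambda_{K+1}|=1-\tau\mu(z_{K+1})$ for small $h$.

The first lemma is a determinant form of a known description of the spectrum of $T$; see \cite[Theorem 1.1]{GN}.

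\begin{lemma}[Spectrum of $T$]\label{lem:spec}
Let $F(\theta):=P^\top A(A-\theta)^{-1}P$. Then $\det(A-\theta)\det F(\theta)$ is a polynomial of degree $n-m$. If $\theta_j$ are its zeros, the spectrum of $T$ consists of $0$ and the numbers $1-\tau\theta_j$. The $1/\theta_j$ are the eigenvalues of $W^\top A^{-1}W$, where the columns of $W$ are an orthonormal basis of $\ker P^\top$.
\end{lemma}

\begin{proof}
We may assume $P^\top P=I$. For $\lambda=1-\tau\theta$, Sylvester's determinant identity gives
\[
\det(\lambda-T)=\lambda^m\tau^{n-m}\det(A-\theta)\det F(\theta)/\det(P^\top AP).
\]
Since $F(\theta)=P^\top(I-\theta A^{-1})^{-1}P$, Jacobi's formula for complementary minors gives $\det(A-\theta)\det F(\theta)=\det A\,\det(I-\theta W^\top A^{-1}W)$. The matrices $P^\top AP$ and $W^\top A^{-1}W$ are invertible, because their symmetric parts are positive definite.
\end{proof}

Let $\kappa(K)$ be the largest number of representations $k^2+l^2$, $k,l\ge1$, of an integer not exceeding $K$, and set
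\[
Q:=\lceil c^{2/\log\log c}\rceil .
\]
The number of representations is at most the number of divisors, so Wigert's bound gives $\kappa(c^2)\le Q$ \cite[Theorems 278 and 317]{HW}. Products of the first primes congruent to $1$ modulo $4$ show that $\kappa(K)\ge K^{1/(2\log\log K)}$ for large $K$. Notice that $Q$ grows faster than every power of $\log c$ and more slowly than every positive power of $c$.

\begin{theorem}[Size of an optimal coarse space]\label{thm:main}
There are absolute constants $c_0$ and $C$ such that the following holds for $c\ge c_0$, $K\ge1$, $\omega\in(0,1)$ and $h\le h_0(c,K,\omega)$.
\begin{itemize}
\item[{\rm (A)}] If $K\le c^2$, then $m_*(K)\ge\max\{K^{3/2}/(Cc^2),\ \kappa(K)\}$.
\item[{\rm (B)}] If $K\ge\varepsilon c^2$ with $\varepsilon\in(0,1]$, then $m_*(K)\ge(\varepsilon/2)^{C/\varepsilon}K$.
\item[{\rm (C)}] If $K\le c^2/Q^{30}$, then $m_*(K)\le Q^{21}\,(1+K^{3/2}/c^2)$.
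\end{itemize}
\end{theorem}

\begin{proof}
Point (C) is proved in Section \ref{sec:constr}. For (A) and (B), let $P$ have $m=m_*(K)$ orthonormal columns and satisfy $\rho(T)\le|\lambda_{K+1}|$. By Lemma \ref{lem:spec} and \eqref{eq:weyl},
\begin{equation}\label{eq:half}
\re\theta_j\ge\mu(z_{K+1})>\mu(K+1)\quad\text{for all }j .
\end{equation}

Case (A). Set $d(z):=\det F(\mu(z))$. Diagonalizing $A$, we get
\begin{equation}\label{eq:up}
|d(z)|\le\Big(2e^c\max_j\frac{\mu(z_j)}{\pi^2|z_j-z|}\Big)^m\le\Big(2e^c\Big[1+\frac{c^2+|z|}{\min_j|z_j-z|}\Big]\Big)^m .
\end{equation}
If $t>0$, $\mathbf x$ is a unit vector and $\mathbf y=(I+tA^{-1})^{-1}\mathbf x$, then $\mathbf x^\top\mathbf y\ge\|\mathbf y\|^2\ge(1+t)^{-2}$. Hence the singular values of $F(-t)$ are at least $(1+t)^{-2}$, and
\begin{equation}\label{eq:low}
|d(-16c^2)|\ge c^{-Cm}.
\end{equation}

Let $\delta=K+1/2$. For small $h$, every $z_j$ is at distance at least $1/4$ from $\delta$. By \eqref{eq:up}, $|d|\le e^{2mc}$ at $z=\pm\delta$. The same bound holds on the whole line $\re z=\delta$, since there $|z_j-z|\ge|z_j-\delta|$. By \eqref{eq:half}, $d$ has no zeros in $\re z\le\delta$, and its poles there are exactly the $z_j<\delta$, with multiplicity. Put $x=\delta-z$, $x_j=\delta-z_j$ and
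\[
B(x):=\prod_{z_j<\delta}\frac{x-x_j}{x+x_j},\qquad H(x):=2mc-\log|B(x)\,d(\delta-x)| .
\]
Then $H$ is harmonic in $\re x>0$, and $H\ge0$ by the maximum principle.

We first prove $m\ge\kappa(K)$. Let the integer $\zeta\le K$ have $\kappa=\kappa(K)$ representations. By \eqref{eq:low}, $H(\delta+16c^2)$ is bounded independently of $h$. By Harnack's inequality, so is $H$ on the disc $|z-\zeta|\le1/4$. At $z=\zeta+i\eta$, with $0<\eta\le1/4$ fixed and $h$ small, we have $|B|\le(2\eta)^\kappa$. With \eqref{eq:up}, this gives $\eta^{-\kappa}\le C'\eta^{-m}$, where $C'$ depends only on $c$ and $K$. Choosing $\eta<1/C'$ forces $m\ge\kappa$.

For the other bound we may assume $K\ge c^{4/3}$. By Harnack's inequality for the half-plane, $xH(x)$ is nondecreasing for $x>0$. Moreover, $|d(-\delta)|\le e^{2mc}$ means that $H(2\delta)\ge-\log B(2\delta)$. For $x\ge2\delta$ we have
\[
-x\log B(x)=2\sum_{z_j<\delta}\Big(x_j+\frac{x_j^3}{3x^2}+\frac{x_j^5}{5x^4}+\cdots\Big).
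\]
By \eqref{eq:weyl}, at least $K/C$ of the $x_j$ exceed $\delta/2$. Therefore, for $5\delta\le x\le10\delta$,
\begin{equation}\label{eq:dip}
2mc-\log|d(\delta-x)|=H(x)+\log B(x)\ge\frac{2}{3x}\Big(\frac1{4\delta^2}-\frac1{x^2}\Big)\sum_{z_j<\delta}x_j^3\ge\frac KC .
\end{equation}

We now carry this estimate to the point in \eqref{eq:low}. For $\re s\ge1$ one has $|z_j+s^2|\ge1$. Hence, by \eqref{eq:up},
\[
U(s):=2mc+2m\log|s|-\log|d(-s^2)|
\]
is nonnegative and superharmonic in $\re s>1$. By \eqref{eq:dip}, $U\ge K/C$ on the interval $[2\sqrt\delta,3\sqrt\delta]$. The Green potential
\[
\Gamma(s):=\frac1{\sqrt\delta}\int_{2\sqrt\delta}^{3\sqrt\delta}\log\Big|\frac{s+t-2}{s-t}\Big|\,dt
\]
is continuous and at most $C$ in this half-plane. It is harmonic off the interval and vanishes on $\re s=1$ and at infinity. The minimum principle gives $U\ge K\Gamma/C$. Now $\Gamma(4c)\ge\sqrt\delta/(Cc)$, while $U(4c)\le3mc$ by \eqref{eq:low}. Thus $K^{3/2}\le Cmc^2$.

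Case (B). We may assume that $K$ is large. Let $s=\mu(K)$, so that $K\le s\le11K/\varepsilon$, and define
\[
R:=I-(I+sA^{-1})^{-1}=s(A+s)^{-1},\qquad \widetilde R:=I-(I+sWW^\top A^{-1}WW^\top)^{-1}.
\]
Both are contractions, because the symmetric part of $A^{-1}$ is positive definite. Their difference has rank at most $2m$, so $|\tr R^k-\tr\widetilde R^k|\le4km$ for all $k\ge1$.

We can write $R=s(A_0+s)^{-1/2}(I+S)^{-1}(A_0+s)^{-1/2}$ with $S$ skew-symmetric. H\"older's inequality for Schatten norms then gives $\|R\|_F^2\le\|s(A_0+s)^{-1}\|_F^2\le Cs$. Since $m\le s$, also $\|\widetilde R\|_F^2\le Cs$. The nonzero eigenvalues $s/(s+\theta_j)$ of $\widetilde R$ have modulus at most $1/2$ by \eqref{eq:half}. Schur's inequality yields $|\tr\widetilde R^k|\le Cs\,2^{-k}$ for $k\ge2$.

The eigenvalues of $R$ are positive. At least $K/C$ of the $z_j$ are below $K/2$, and the corresponding eigenvalues exceed $(1+\varepsilon/5)/2$. Hence
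\[
4km\ge K2^{-k}\big[(1+\varepsilon/5)^k/C-C/\varepsilon\big].
\]
The bracket exceeds $1$ for some $k\le C\varepsilon^{-1}\log(2/\varepsilon)$, and (B) follows.
\end{proof}

Theorem \ref{thm:main} implies \eqref{eq:phases}. To interpret it, notice that $1-|\lambda_{K+1}|\approx\tau(c^2/2+4\pi K)$. Multiplying the one-level convergence rate by a fixed factor larger than one thus takes at least a constant multiple of $c^2$ eigenvectors. By (B), optimization then saves at most a constant factor in the dimension. For $K\ll c^2$ the relative change of the rate is small, and it is in this range that almost all of the eigenvectors can be saved.

\section{Constructing the coarse vectors}\label{sec:constr}

We prove (C) first for the differential operator $\cA$ of \eqref{eq:pde}, and pass to the grid at the end. For $t\in\mathbb{C}$ and $\xi\in(0,1)$ let
\[
\psi_t(\xi):=N_c\,e^{-c\xi/2}\,\frac{\sin(\pi\sqrt t\,\xi)}{\pi\sqrt t},
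\]
with $N_c\ge1$ chosen so that $\|\psi_0\|=1$. Norms are $L^2$ norms, and $\langle\cdot,\cdot\rangle$ is the bilinear $L^2$ product. The map $t\mapsto\psi_t$ is entire, and $|\psi_t(\xi)|\le N_c\,\xi e^{-c\xi/4}$ for $|t|\le c^2/200$. Together with Schwarz's lemma, this gives
\begin{equation}\label{eq:parallel}
\|\psi_t\|\le3\quad(|t|\le c^2/200),\qquad \|\psi_t-\psi_0\|\le\tfrac1{10}\quad(|t|\le c^2/10^4).
\end{equation}

In the variables $(1-x,1-y)$, the function $v_{kl}:=\psi_{k^2}\otimes\psi_{l^2}$ is an eigenfunction of $\cA$ with eigenvalue $\mu(k^2+l^2)$. We call $k^2+l^2$ its \textit{level} and $l$ its \textit{row}. Let $\cI:=\{1,\dots,\lfloor c/100\rfloor\}$ and let $X$ be the real span of the $\psi_{k^2}$, $k\in\cI$. We restrict $\cA$ to $\cX:=X\otimes X$. For $Z\subset\cI$, we denote by $\cX(Z)$ the invariant subspace spanned by the $v_{kl}\in\cX$ with $l\in Z$.

Given $K\le c^2/Q^{30}$, we shall remove all levels below $L^2$, treating $b$ rows at a time, where
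\[
L:=\big\lceil\max\{3\sqrt K,\ c^{2/3}/Q^6\}\big\rceil,\qquad b:=\lfloor c^2/(Q^{18}L^2)\rfloor .
\]
We also set
\begin{gather*}
L_1:=Q^5L,\qquad D:=\lfloor c/Q^9\rfloor,\qquad N:=\lceil QbL/D\rceil,\qquad Y:=L_1N,\\
J:=Q^2,\qquad \nu:=\lfloor c/Q^8\rfloor,\qquad \Lambda:=\lfloor c/Q\rfloor^2 .
\end{gather*}
One checks that $1\le b\le L\le c/Q^{14}$ and $bL\ge D$. It follows that
\begin{equation}\label{eq:par}
L_1\le c/Q^9,\qquad Q\le N\le2QbL/D,\qquad Y\le3c/Q^3 .
\end{equation}
Finally, we define the windows $I_a:=\{L_1^2+(Y/t)^2:\ a<t\le a+1\}$, $a=1,\dots,N-1$. They are disjoint and lie in $[2L_1^2,2Y^2]$.

By Lemma \ref{lem:spec}, a single coarse vector removes one copy of each level in a set $S_0$ if its function $F$ has poles on $S_0$ and no zeros in $\re z<L^2$. We first design such a function, using two auxiliary sets of poles. The set $S_1$ keeps the residues of size $e^{o(c)}$, although $|S_0|$ may be much larger than $c$. The set $S_2$, which lies on a single row, then makes the residues on $S_0\cup S_1$ exponentially small.

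\begin{lemma}[A rational function]\label{lem:rat}
Let $S_0$ be a set of at most $bL$ integers in $[0,L^2)$. Let $S_1$ consist of $D$ integers from each window, and let $S_2=\{(\sqrt\Lambda+i)^2+r^2:\ 1\le i\le\nu J\}$ with $1\le r\le L_1$. There is a real rational function $g$ with $g(\infty)=1$, whose poles are simple and lie in $S_0\cup S_1\cup S_2$, such that
\begin{itemize}
\item[{\rm (i)}] $g$ has a pole at every point of $S_0$ and no zeros in $\re z<L^2$;
\item[{\rm (ii)}] $|\Res_\zeta g|\le e^{-\nu/40}$ for $\zeta\in S_0\cup S_1$;
\item[{\rm (iii)}] $|g(z)-1|\le e^{-J}$ for $|z|\ge c^2/10^5$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
g_1(z):=\prod_{\zeta\in S_0\cup S_1}\frac{z-L_1^2}{z-\zeta},\qquad g_2(z):=\prod_{\zeta\in S_2}\frac{z-\Lambda}{z-\zeta}.
\]
We claim that the residues of $g_1$ are at most $c^{CD}$ in modulus. At a point of $S_0$, each factor from $S_1$ is at most $1/2$. The poles are distinct integers, so the residue is at most $c^{2bL}2^{-D(N-1)}\le1$.

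Now take a point of $S_1\cap I_{a_0}$, with parameter $t_0$. The factors from $S_0$ are at most $1$. The factor of another point of $S_1\cap I_a$, with parameter $t$, equals $t^2/(t^2-t_0^2)$. Its modulus is always at most $c^2$, and it is at most
\[
\frac{(a+1)^2}{(|a-a_0|-1)(a+a_0)}\qquad\text{if }|a-a_0|\ge2 .
\]
The product of these bounds over $a$ is at most $c^C\,N!^2/[(N-a_0)!\,(N+a_0)!]\le c^C$. Each window holds $D$ points, so the claim follows.

Let $w:=(1+1/J)\Lambda/(\Lambda-z)$. If $|w|\le1$, then $|z-\Lambda|\ge\Lambda$ and $|z|\ge\Lambda/J\ge4Y^2$. We have $\sum_{S_0\cup S_1}(\zeta+L_1^2)\le CDY^2$, and $0<\zeta-\Lambda\le C\Lambda/Q^5$ on $S_2$. Hence, for $|w|\le1$, the logarithms that vanish at $z=\infty$ satisfy
\[
|\log g_1|+|\log g_2|\le CDY^2J/\Lambda+C\nu J/Q^5\le C\nu/Q^3 .
\]
By Cauchy's estimate, $\phi:=(g_1g_2)^{-1/\nu}=1+\sum_{j\ge1}\phi_jw^j$ with real coefficients $|\phi_j|\le C/Q^3$. Set
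\[
q:=1+\sum_{j=1}^{J-1}\phi_jw^j-\frac{w^J}{16},\qquad g:=g_1\,g_2\,q^\nu .
\]
The pole of $q^\nu$ at $\Lambda$ has order $\nu J$ and is cancelled by $g_2$.

If $\re z\le\Lambda/J$, then $|w|^j\le8$ for $j\le J$. Thus $|q-1+w^J/16|\le C/Q\le1/32$ and $q\neq0$, which proves (i). On $[0,\Lambda/J]$ we have $1\le w^J\le8$, so $|q|\le31/32$. Since $c^{CD}(31/32)^\nu\le e^{-\nu/40}$, we get (ii). For $|z|\ge c^2/10^5$ we have $|w|\le C/Q^2$ and $g=(q/\phi)^\nu=(1+O(|w|^J))^\nu$, which gives (iii).
\end{proof}

To realize $g$ by a coarse vector, we need a quantitative form of the non-orthogonality used in \cite{CV}.

\begin{lemma}[Non-orthogonality]\label{lem:vis}
Let $u=\sum_{k\in E}\alpha_k\psi_{k^2}\in X$ with $E\subset\cI$ and $\max|\alpha_k|=1$. Then $|\langle u,\psi_{k^2}\rangle|\ge e^{-C|E|\log^2c}$ for all but at most $C|E|\log c$ indices $k\in\cI$.
\end{lemma}

\begin{proof}
Let $|\alpha_{k_0}|=1$, and consider the odd function $\varphi(\xi)=\sum\alpha_k\sin(k\pi\xi)/(k\pi)$. Apply to it all the operators
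\[
\varphi\mapsto\varphi(\cdot+1/c)+\varphi(\cdot-1/c)-2\cos(k\pi/c)\,\varphi,\qquad k\in E\setminus\{k_0\}.
\]
Only the term $k_0$ survives, and each operator multiplies it by a number of modulus at least $c^{-2}$. Taking norms on $(0,1/c)$, we find $4^{|E|}\|\varphi\|_{L^2(0,|E|/c)}\ge c^{-C|E|}$. On $(0,|E|/c)$ we have $|u|\ge e^{-|E|/2}|\varphi|$, so $\|u\|\ge c^{-C|E|}$.

The entire function $f(t)=\langle u,\psi_t\rangle$ is bounded by $9|E|$ for $|t|\le c^2/200$. Since $\|u\|^2=\sum\alpha_kf(k^2)$, there is $k_*\in E$ with $|f(k_*^2)|\ge c^{-C|E|}$. Suppose that $|f|\le c^{-3j}$ at $j$ of the nodes $k^2$, $k\in\cI$. Lagrange interpolation at these nodes, with Hermite's remainder integral on $|t|=c^2/200$, gives $|f(k_*^2)|\le jc^{-j}+C|E|\,49^{-j}$. This is impossible for $j=\lceil C|E|\log c\rceil$ with $C$ large.
\end{proof}

For $Z\subset\cI$, let $\Pi_Z$ be the orthogonal projector of $X$ onto the orthogonal complement of $\{\psi_{l^2}\}_{l\in Z}$. We say that two rows $l$ and $r$ are \textit{$Z$-coupled} if
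\[
|\langle\Pi_Z\psi_{l^2},\psi_{r^2}\rangle|\ge e^{-L_1}.
\]
This relation is symmetric. Lemma \ref{lem:vis}, applied to a multiple of $\Pi_Z\psi_{l^2}$, shows that
\begin{equation}\label{eq:coupled}
\text{if $|Z|\le3Q^2L$, each $l\notin Z$ is $Z$-coupled to all but at most $Q^3L$ rows.}
\end{equation}

\begin{lemma}[One coarse vector]\label{lem:one}
Let $Z\subset\cI$, let $r\le L_1$ be a row not in $Z$, and let $S_0,S_1$ be as in Lemma \ref{lem:rat}. For each $\zeta\in S_0\cup S_1$, let $u_\zeta\in\cX$ be an eigenfunction of level $\zeta$ that involves only rows $Z$-coupled to $r$. Then there is
\[
p\in\cX(Z\cup\{r\})+\Span\{u_\zeta\},\qquad p\perp\cX(Z),
\]
such that $\langle p,u_\zeta\rangle\ne0$ for all these $\zeta$. In $\re z<L^2$, the function $\langle p,\cA(\cA-\mu(z))^{-1}p\rangle$ has no zeros, and its poles are simple and form the set $S_0$.
\end{lemma}

\begin{proof}
Take $S_2$ and $g$ from Lemma \ref{lem:rat}, and let $S_3:=\{k^2+r^2:\ k\in\cI,\ k\ge c/200\}$. The four sets $S_i$ are disjoint. Put $\Pi:=I\otimes\Pi_Z$ and $\chi:=\Pi_Z\psi_{r^2}/\|\Pi_Z\psi_{r^2}\|$. For $\zeta=k^2+r^2\in S_2\cup S_3$ let $u_\zeta:=v_{kr}/\|\Pi_Z\psi_{r^2}\|$, so that $\Pi u_\zeta=\psi_{\zeta-r^2}\otimes\chi$.

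\textit{The unperturbed vector.} For $\zeta\in S_0\cup S_1$, scale $u_\zeta$ so that its largest coefficient in the basis $v_{kl}$ has modulus $1$. Then $\|u_\zeta\|\le9Q$. Define $\bar u_\zeta\in X$ by $\langle f\otimes\chi,u_\zeta\rangle=\langle f,\bar u_\zeta\rangle$ for all $f\in X$. It is a combination of at most $Q$ functions $\psi_{k^2}$, and its largest coefficient has modulus $\alpha_\zeta\ge e^{-L_1}/3$. By Lemma \ref{lem:vis}, some $k\in\cI$ with $k\ge c/200$ satisfies $|\langle\psi_{k^2},\bar u_\zeta\rangle|\ge\alpha_\zeta e^{-CQ\log^2c}$.

Combine the $\psi_{k^2}$, $c/200\le k\le c/100$, with independent weights uniformly distributed in $[1,2]$. The product of this combination with $\bar u_\zeta$ is below $c^{-3}$ times the last bound, in modulus, with probability at most $2c^{-3}$. There are fewer than $c^2$ levels. After dividing by the sum of the weights, we therefore obtain a convex combination $f_0=\sum_{\zeta\in S_3}\sigma_\zeta\psi_{\zeta-r^2}$ with
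\[
|\langle f_0,\bar u_\zeta\rangle|\ge\alpha_\zeta e^{-J/4}\qquad\text{for all }\zeta\in S_0\cup S_1 .
\]

\textit{The perturbation.} Consider the compact convex set of pairs $(f,\tilde p)\in X\times\Pi\cX$ with
\begin{equation}\label{eq:ball}
\|f-f_0\|\le e^{-J/2},\qquad\|\tilde p\|\le e^{-\nu/100},
\end{equation}
and write $p=f\otimes\chi+\tilde p$. For $\zeta\in S_0\cup S_1$,
\begin{equation}\label{eq:seen}
|\langle p,u_\zeta\rangle|\ge\alpha_\zeta(e^{-J/4}-3Qe^{-J/2})-9Qe^{-\nu/100}\ge e^{-2L_1}.
\end{equation}
By \eqref{eq:parallel}, $\gamma(t):=\langle p,\psi_t\otimes\chi\rangle$ satisfies $|\gamma(t)-1|\le1/2$ for $|t|\le c^2/10^4$. On $S_2\cup S_3$ we have $\langle p,u_\zeta\rangle=\gamma(\zeta-r^2)$. Define
\[
\Phi(z):=\sum_{\zeta\in S_3}\frac{\sigma_\zeta\,\mu(\zeta)\langle p,u_\zeta\rangle}{g(\zeta)\,(\zeta-z)},\qquad
x_\zeta:=-\frac{\Phi(\zeta)\Res_\zeta g}{\mu(\zeta)\langle p,u_\zeta\rangle}\quad(\zeta\in S_0\cup S_1\cup S_2),
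\]
and the continuous map
\[
(f,\tilde p)\mapsto(f',\tilde p'):=\Big(f_0+\sum_{S_2}x_\zeta\psi_{\zeta-r^2},\ \ \Pi\sum_{S_0\cup S_1}x_\zeta u_\zeta\Big).
\]

We show that this map preserves \eqref{eq:ball}. The disc $|z|\le c^2/10^5$ contains $S_0\cup S_1\cup S_2$ in its interior and is at distance at least $c^2/10^5$ from $S_3$. Hence $|\Phi|\le C$ on it. By (ii) and \eqref{eq:seen}, $\|\tilde p'\|\le CQe^{2L_1-\nu/40}\le e^{-\nu/100}$.

The coefficients on $S_2$ may be huge, but their contributions cancel. Indeed,
\[
\Psi(z):=\frac{\Phi(z)\,\psi_{z-r^2}}{\mu(z)\,\gamma(z-r^2)}
\]
is analytic on the disc, with $\|\Psi\|\le C/c^2$. The residue theorem gives
\[
f'-f_0=\sum_{S_0\cup S_1}\Psi(\zeta)\Res_\zeta g-\frac1{2\pi i}\oint_{|z|=c^2/10^5}(g(z)-1)\Psi(z)\,dz .
\]
By (ii) and (iii), $\|f'-f_0\|\le C(e^{-\nu/40}+e^{-J})\le e^{-J/2}$. Brouwer's theorem now provides a fixed point.

\textit{The resulting function.} Put $x_\zeta:=\sigma_\zeta$ on $S_3$. At the fixed point, $p=\Pi\sum x_\zeta u_\zeta$, with the sum taken over all four sets. Thus $p-\sum x_\zeta u_\zeta$ lies in $\cX(Z)$, which is invariant and orthogonal to $p$. Therefore
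\[
\pi^2\langle p,\cA(\cA-\mu(z))^{-1}p\rangle=\sum_\zeta\frac{\mu(\zeta)\,x_\zeta\langle p,u_\zeta\rangle}{\zeta-z}=\Phi(z)g(z).
\]
The last equality holds because both sides vanish at infinity and have only simple poles, with the same residues. The coefficients of $1/(\zeta-z)$ in $\Phi$ are positive, so $\re\Phi>0$ in $\re z<L^2$. The lemma follows from (i) and \eqref{eq:seen}.
\end{proof}

It remains to combine such vectors so that the matrix $F$ is triangular and every copy of a multiple level is removed.

\begin{proof}[of Theorem \ref{thm:main}, point (C)]
\textit{Choice of the rows.} Start with $Z=\emptyset$, and proceed in rounds of $Q$ steps as long as $\mathcal R:=\{1,\dots,L\}\setminus Z$ is nonempty. Steps are numbered consecutively across rounds. At step $i$, put $Z_i:=Z$ and choose
\begin{itemize}
\item a row $r_i\in(L,L_1]\setminus Z_i$ that is $Z_i$-coupled to all rows of $\mathcal R$ except at most a fraction $2/Q^2$;
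\item a set $\mathcal H_i$ of $b$ further rows in $(L,L_1]$ that are $Z_i$-coupled to $r_i$.
\end{itemize}
Then add $r_i$ and $\mathcal H_i$ to $Z$. While $|Z|\le3Q^2L$, both choices are possible by \eqref{eq:coupled}. For the first one, we average over the candidates for $r_i$, of which there are at least $L_1/2$.

At the end of a round, at least half of the rows in $\mathcal R$ have been $Z_i$-coupled to $r_i$ at each of its steps. Let $\mathcal L$ consist of $b$ of these rows, or of all of them if there are fewer, and add $\mathcal L$ to $Z$. Each round removes from $\mathcal R$ either $b$ rows or at least half of its rows. Hence there are at most $L/b+\log_2L+1\le QL/b$ rounds, and $|Z|\le3Q^2L$ holds throughout. The number of steps is
\[
m\le Q^2L/b\le2Q^{20}L^3/c^2\le Q^{21}(1+K^{3/2}/c^2).
\]

\textit{Choice of $S_1$.} In each window, $y=Y/t\ge L_1$ ranges over an interval of length at least $L_1/N\ge Q^4D/(2b)\ge Q^4/2$. For a row $l\le L_1$, the function $k=(y^2+L_1^2-l^2)^{1/2}$ satisfies $dk/dy\ge1/\sqrt2$. The row therefore has at least $L_1/(2N)$ levels in the window. A level occurs at most $Q$ times, so the rows of $\mathcal H_i$ provide at least $bL_1/(2NQ)\ge D$ distinct levels in each window. At step $i$ we take $S_1$, and the corresponding eigenfunctions $u_\zeta=v_{kl}$, from these rows.

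\textit{Choice of $S_0$.} Within a round, we construct the vectors $p_i$ in decreasing order of $i$. For $\zeta<L^2$, let $E_\zeta^{i}$ be the part of the eigenspace of level $\zeta$ in $\cX(\mathcal L)$ that is orthogonal to the vectors $p_{i'}$, $i'>i$, of that round. Let $S_0:=\{\zeta<L^2:\ E_\zeta^i\neq\{0\}\}$, so that $|S_0|\le bL$. For $\zeta\in S_0$ choose $0\ne u_\zeta\in E_\zeta^i$. Lemma \ref{lem:one}, with $Z_i$ and $r_i$, gives $p_i$.

Since $\langle p_i,u_\zeta\rangle\ne0$, each step lowers the dimension of every nonzero $E^i_\zeta$ by exactly one. These dimensions are at most $Q$ initially. Summing over the rounds, the number of steps at which a level $\zeta<L^2$ belongs to $S_0$ equals its multiplicity in $\cX$.

\textit{Triangularity.} The vector $p_i$ lies in the invariant subspace
\[
\cX(Z_i\cup\{r_i\}\cup\mathcal H_i)+\Span\{u_\zeta:\ \zeta\in S_0\}.
\]
Every $p_{i'}$ with $i'>i$ is orthogonal to this subspace. Indeed, the first summand is contained in $\cX(Z_{i'})$. So is the second if $i'$ belongs to a later round, and otherwise it is orthogonal to $p_{i'}$ by construction.

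Hence the matrix $F(\theta)=(\langle p_{i'},\cA(\cA-\theta)^{-1}p_i\rangle)_{i',i}$ is triangular. In $\re z<L^2$, the function $\det F(\mu(z))$ has no zeros, and at each level it has a pole of order equal to the multiplicity. In particular, the $p_i$ are linearly independent. Lemma \ref{lem:spec} applies to $\cA$ on $\cX$, whose symmetric part is positive definite. So $\det(\cA-\theta)\det F(\theta)$ is a polynomial of degree $\dim\cX-m$, and all its zeros satisfy $\re\theta\ge\mu(L^2)\ge\mu(9K)$.

\textit{Passage to the grid.} Scale the eigenvectors $\mathbf v_{kl}$, $k,l\in\cI$, so that they converge uniformly to the $v_{kl}$ as $h\to0$. Let the columns of $P$ have the same coefficients in these eigenvectors as the $p_i$ have in the $v_{kl}$. The corresponding eigenvalues converge, and so does the Gram matrix multiplied by $h^2$. The polynomial of Lemma \ref{lem:spec} is the product of $\prod_{(k,l)\notin\cI^2}(\mu_{kl}-\theta)$ and a polynomial of degree $\dim\cX-m$. After scaling, the latter converges to $\det(\cA-\theta)\det F(\theta)$. Its zeros thus stay bounded, and by \eqref{eq:weyl} they satisfy
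\[
|1-\tau\theta|=1-\tau\re\theta+O(\tau^2)<1-\tau\mu(z_{K+1})
\]
for small $h$. The remaining zeros $\mu_{kl}$ lie in $(\mu(z_{K+1}),8/h^2)$, and they satisfy $|1-\tau\mu_{kl}|<|\lambda_{K+1}|$ because $\omega<1$. Hence $\rho(T)\le|\lambda_{K+1}|$.
\end{proof}

Point (C) is an existence result about the spectral radius. The constant $c_0$ in its proof is very large, $h_0$ is not explicit, and the transient behavior of $T^k$ is not controlled. The undamped case $\omega=1$ is not covered. The precise behavior of $m_*$ between $K=c^2/Q^{30}$ and $K=\varepsilon c^2$ also remains open. By Theorem \ref{thm:main}, across this short range the required dimension jumps from less than $c$ to the order of $c^2$.

\end{document}
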